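# NO-GAP SECOND-ORDER CONDITIONS FOR SPATIO-TEMPORALLY SPARSE PARABOLIC CONTROL WITHOUT TIKHONOV TERM, FOR ARBITRARY SWITCHING AND SINGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained control problems for semilinear parabolic equations in at most three space dimensions are studied, with one of three sparsity functionals and no Tikhonov term. For every stationary control, quadratic growth with respect to the state is shown to be equivalent to coercivity, on an extended cone, of the second variation plus one explicit term. Nothing is assumed about the switching set or the singular set. For directional sparsity, a condition without extended cone is also derived, with a curvature computed from level sets of a switching function. Its nonnegativity is always necessary for local optimality. Its positivity, together with a one-sided bound on these level sets, is equivalent to quadratic growth in the sparsity norm of the control. An example shows that positivity alone does not imply local optimality.

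## 1. Introduction

This paper concerns the problems

$$
(\mathrm P_0^i)\qquad \min_{u\in\mathbb K}\ J(u)=F(u)+\mu\,j_i(u),\qquad F(u)=\int_{\Omega_T}L(x,t,y_u)\,dx\,dt,
$$

where $\Omega_T=\Omega\times(0,T)$, $\mathbb K=\{u\in L^\infty(\Omega_T):\alpha\le u\le\beta\}$, and $y_u$ solves

$$
\partial_ty+Ay+a(x,t,y)=u\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)=y_0 .
$$

Here $Ay=-\sum\partial_{x_j}(a_{ij}\partial_{x_i}y)$, and the sparsity functional $j=j_i$ is one of

$$
j_1(u)=\|u\|_{L^1(\Omega_T)},\qquad j_2(u)=\|u\|_{L^2(0,T;L^1(\Omega))},\qquad j_3(u)=\|u\|_{L^1(\Omega;L^2(0,T))}.
$$

The last one is the directional sparsity functional of [15].

Casas, Herzog and Wachsmuth [4] studied these problems with an additional term $\frac\nu2\|u\|^2_{L^2(\Omega_T)}$, $\nu\ge0$. For $\nu>0$ their necessary and sufficient conditions use the same cone. Borchard and Wachsmuth [2] recovered these results through second subderivatives and improved one of them. For $\nu=0$, the sufficient condition of [4] is coercivity of a second variation $J''$ on an extended cone, as in [3]. It is not necessary, and it was proved only for $j_1$ and $j_2$. The case $j_3$ was left open there for lack of a remainder estimate. Related sufficient conditions are found in [5, 6, 7, 12, 13].

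For scalar bang-bang problems, [8] obtains quadratic growth in $L^1$ from a bound on the level sets of the adjoint state, called the structural assumption. Under that assumption and for a $C^1$ adjoint state, [9, 18] give no-gap conditions whose curvature term is an integral over the switching surface.

We prove two results under the assumptions of [4], which give only a Hölder continuous adjoint state.

The first, Theorem 4.1, covers all three functionals and every stationary control. We add to $J''$ the product of twice the first variation and a gauge of the feasible set. Coercivity of the sum on an extended cone is necessary and sufficient for quadratic growth in the state, and it gives the exact growth constant. In particular, the condition of [4] is sufficient for $(\mathrm P_0^3)$, even for strong local optimality. Conditions on a sum of first and second variations were used for smooth objectives in [12], and for $j_1$ the theorem needs little more than Taylor's formula and scaling. For $j_3$ we replace the missing remainder estimate by a modification of the competing controls.

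The second result, Theorems 5.2 and 5.3, concerns $j_3$ only. It removes the extended cone by computing the curvature of an arbitrary switching set. The outcome is a necessary condition without further hypotheses and a characterization of quadratic growth in the norm $j_3$. For growth in the state this condition is exact under a one-sided level set bound, which excludes singular controls. Example 5.7 shows that the bound cannot be omitted. The use of weak-$*$ limits and recovery sequences follows the scheme of [9, 18].

Section 2 collects the assumptions and the facts needed about the state equation. Section 3 describes stationary controls. Sections 4 and 5 contain the two results.

## 2. Assumptions and preliminary results

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be open and bounded with Lipschitz boundary $\Gamma$. Fix $\hat p,\hat q\in[2,\infty]$ with $1/\hat p+n/(2\hat q)<1$ and put $\mathcal L=L^{\hat p}(0,T;L^{\hat q}(\Omega))$. The following hypotheses of [4] hold throughout.

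**Assumption 1.** The coefficients $a_{ij}\in L^\infty(\Omega)$ are uniformly elliptic.

**Assumption 2.** We have $y_0\in L^\infty(\Omega)$. The Carathéodory function $a$ is $C^2$ in $y$, with $a(\cdot,\cdot,0)\in\mathcal L$ and $a(x,t,y)y\ge\psi_a(x,t)+C_ay^2$ for some $\psi_a\in\mathcal L$, $C_a\in\mathbb R$. For $y$ in bounded sets and uniformly in $(x,t)$, the derivatives $a_y,a_{yy}$ are bounded and $a_{yy}$ is uniformly continuous in $y$.

**Assumption 3.** We have $-\infty<\alpha<0<\beta<\infty$ and $\mu>0$. The Carathéodory function $L$ is $C^2$ in $y$, with $L(\cdot,\cdot,0)\in L^1(\Omega_T)$. For $y$ in bounded sets, $|L_y|$ has a majorant in $\mathcal L$, and $L_{yy}$ has the properties required of $a_{yy}$.

We write $E=L^2(0,T)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The norms $\|\cdot\|_p$ refer to $\Omega_T$, and $|B|$ is the Lebesgue measure of a set $B$. The space $\mathcal M=C(\bar\Omega;E)^*$ of $E$-valued measures contains $L^1(\Omega;E)$ isometrically.

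By [4, Thm. 2.1 and (5.8)], the states $y_u$, $u\in\mathbb K$, exist, are unique and are bounded in $L^\infty(\Omega_T)$. Fix $\bar u\in\mathbb K$ with state $\bar y$. Let $z_v$ and $\psi_g$ solve, with homogeneous Dirichlet conditions,

$$
\begin{aligned}
\partial_tz+Az+a_y(x,t,\bar y)z&=v,& z(0)&=0,\\
-\partial_t\psi+A^*\psi+a_y(x,t,\bar y)\psi&=g,& \psi(T)&=0 .
\end{aligned}
$$

The adjoint state $\bar\varphi$ is $\psi_g$ for $g=L_y(\cdot,\cdot,\bar y)$. With $H=L_{yy}(\cdot,\cdot,\bar y)-\bar\varphi\,a_{yy}(\cdot,\cdot,\bar y)\in L^\infty(\Omega_T)$, the derivatives of $F$ at $\bar u$ are [4, Thm. 2.3]

$$
F'v=\int_{\Omega_T}\bar\varphi\,v=\int_{\Omega_T}L_y(x,t,\bar y)\,z_v,\qquad F''v^2=\int_{\Omega_T}Hz_v^2 .\tag{2.1}
$$

Linear equations of this type, with bounded potential and right-hand side in $\mathcal L$, satisfy a Hölder estimate on $\bar\Omega\times[0,T]$ [17, Thms. III.7.1 and III.10.1]. In particular $\bar\varphi$ is continuous there.

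The next lemma extends $z_v$ and $F''$ to $\mathcal M$, the control space of [16].

**Lemma 2.1.** *The map $g\mapsto\psi_g$ is compact from $L^2(\Omega_T)$ to $L^2(0,T;C(\bar\Omega))$, hence to $C(\bar\Omega;E)$. For $\xi\in\mathcal M$ define $z_\xi\in L^2(\Omega_T)$ by $\int z_\xi g=\langle\xi,\psi_g\rangle$. Then $\|z_\xi\|_2\le C\|\xi\|_{\mathcal M}$, and $\xi_k\overset*\rightharpoonup\xi$ implies $\|z_{\xi_k}-z_\xi\|_2\to0$. If $\xi$ has no mass on $\Gamma$ and $z_\xi=0$, then $\xi=0$.*

*Proof.* Let $\operatorname{dom}A^*$ be the domain in $L^2(\Omega)$. Move the potential term to the right-hand side. Analytic semigroups on Hilbert spaces have maximal $L^2$ regularity [10], so $g\mapsto\psi_g$ is bounded into $H^1(0,T;L^2(\Omega))\cap L^2(0,T;\operatorname{dom}A^*)$. Since $n\le3$, $\operatorname{dom}A^*$ embeds into a Hölder space on $\bar\Omega$ [14, Thm. 8.29]. The Aubin–Lions lemma gives the compactness, and the continuity properties of $z_\xi$ follow by duality.

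Let $z_\xi=0$. Then $\xi$ annihilates $\vartheta(t)w(x)$ for $\vartheta\in C_c^\infty(0,T)$ and $w\in\operatorname{dom}A^*$. It remains to approximate any $w\in C_c^\infty(\Omega)$ uniformly from $\operatorname{dom}A^*$. Write $A^*w=\operatorname{div}f$ with $f$ bounded, take smooth fields $f_k\to f$ in $L^4$, and solve $A^*w_k=\operatorname{div}f_k$ in $H_0^1(\Omega)$. Then $\sup|w_k-w|\le C\|f_k-f\|_{L^4}$ by [14, Thm. 8.16]. □

We shall use the convex functional

$$
D(u)=F'(u-\bar u)+\mu j(u)-\mu j(\bar u).
$$

**Lemma 2.2.** *For $u\in\mathbb K$, the convergences $\|z_{u-\bar u}\|_2\to0$, $\|y_u-\bar y\|_\infty\to0$ and $u\rightharpoonup\bar u$ in $L^2(\Omega_T)$ are equivalent. In this limit $\|y_u-\bar y-z_{u-\bar u}\|_2=o(\|z_{u-\bar u}\|_2)$ and*

$$
J(u)-J(\bar u)=D(u)+\tfrac12F''(u-\bar u)^2+o(\|z_{u-\bar u}\|_2^2).\tag{2.2}
$$

*Proof.* Put $\zeta=y_u-\bar y$ and $z=z_{u-\bar u}$. The function $\zeta$ solves the equation of $z$ with a potential that differs by at most $C|\zeta|$. Hence $\zeta$ is bounded in a Hölder space and $\|\zeta-z\|_2\le C\|\zeta\|_\infty\|z\|_2$. This gives the first equivalence and the first estimate. The second equivalence holds because $v\mapsto z_v$ is compact and injective and $\mathbb K$ is bounded.

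Let $R_L,R_a$ be the remainders of the first-order expansions of $L,a$ at $\bar y$. Testing the equation of $\zeta$ with $\bar\varphi$ gives

$$
F(u)-F(\bar u)=F'(u-\bar u)+\int_{\Omega_T}(R_L-\bar\varphi R_a).
$$

The integrand is $(\frac12H+o(1))\zeta^2$, uniformly on $\Omega_T$. □

## 3. First-order optimality conditions

From now on $\bar u$ is *stationary*: there is $\bar\lambda\in\partial j(\bar u)$ with

$$
(\bar\varphi+\mu\bar\lambda)(c-\bar u)\ge0\quad\text{a.e. in }\Omega_T,\ \text{for all }c\in[\alpha,\beta].\tag{3.1}
$$

Every local solution in the sense of $L^2(\Omega_T)$ is stationary [4, Thm. 3.1]. We abbreviate $J'(v)=F'v+\mu j'(\bar u;v)$. Then $D(u)\ge J'(u-\bar u)\ge0$ on $\mathbb K$.

In the rest of this section $j=j_3$. Put

$$
K_0=\{f\in E:\alpha\le f\le\beta\},\quad R=\sqrt T\max\{-\alpha,\beta\},\quad e=-\bar\varphi/\mu,\quad \bar r(x)=\|\bar u(x)\|,
$$

and $r_0(x)=\sup\{r:re(x)\in K_0\}$, which is bounded away from zero. We treat the amplitude $r$ of the control as an additional variable. For $r>0$ let

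$$
\begin{gathered}
\lambda(x,r)=\operatorname{Proj}_{[\alpha/r,\beta/r]}e(x),\qquad s(x,r)=\frac\mu2\big(1-\|\lambda(x,r)\|^2\big),\\
b(x,r)=\frac\mu r\int_{\{t:\,re(x,t)\notin[\alpha,\beta]\}}\lambda(x,r)^2\,dt .
\end{gathered}
$$

These functions do not depend on $r$ for $r\le r_0(x)$, which defines them at $r=0$. We call $s$ the *switching function*. The *switching set* and the *singular set* are

$$
Z=\{x:\|e(x)\|=1\},\qquad \Sigma=\{x\in Z:0<\bar r(x)<r_0(x)\}.
$$

The set $Z$ is a compact subset of $\Omega$.

**Lemma 3.1.** *The function $s$ is continuous, $b$ is lower semicontinuous, and $s(x,r)=s(x,0)+\int_0^rb(x,r')\,dr'$. Moreover, $b(x,r)>0$ exactly when $r>r_0(x)$. After a change on a null set, $\bar u=\bar r\bar\lambda$, $\bar\lambda(x)=\lambda(x,\bar r(x))$, and the following holds.*

1. *If $\|e(x)\|<1$, then $\bar r(x)=0$ and $\bar\lambda(x)=e(x)$.*
2. *If $x\in Z$, then $\bar r(x)\le r_0(x)$ and $\bar\lambda(x)=e(x)$.*
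3. *If $\|e(x)\|>1$, then $\bar r(x)$ is the only zero of $s(x,\cdot)$, and $\bar r(x)>r_0(x)$.*

*Finally, $\bar\lambda$ is continuous on $\bar\Omega\times[0,T]$.*

*Proof.* The assertions on $s$ and $b$ follow by differentiating $\lambda^2$ in $r$ for fixed $t$, and from Fatou's lemma.

By [4, Prop. 3.8], $\bar u=\bar r\bar\lambda$ and $\|\bar\lambda\|\le1$, with equality where $\bar r>0$. By (3.1), $\bar\lambda=e$ where $\bar r=0$, and $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(\bar re)$ elsewhere. Thus $\bar\lambda=\lambda(x,\bar r)$ and $s(x,\bar r)\ge0$, with equality if $\bar r>0$. The three cases follow.

On the open set $\{\|e\|>1\}$, the unique zero $\bar r(x)\in[0,R]$ depends continuously on $x$. There we also have $\|e-\bar\lambda\|^2\le\|e\|^2-1$, since $(e-\bar\lambda)\bar\lambda\ge0$. Hence $\bar\lambda\in C(\bar\Omega;E)$. The functions $\bar\lambda(x,\cdot)$ are truncations of $e(x,\cdot)$ and therefore equicontinuous. This gives joint continuity. □

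We have $D(u)=\int_\Omega d(x,u(x))\,dx$, and we compare $d$ with a function $h$ of the amplitude alone:

$$
d(x,f)=\mu\big[\|f\|-\bar r(x)-(e(x),f-\bar u(x))\big],\qquad h(x,r)=\int_{\bar r(x)}^rs(x,r')\,dr'\ge0 .
$$

**Lemma 3.2.** *For $f\in K_0$, $r\in[0,R]$ and $f_r=r\lambda(x,r)\in K_0$,*

$$
h(x,\|f\|)\le d(x,f),\qquad \big\|f-\|f\|\bar\lambda(x)\big\|^2\le\frac{2R}\mu d(x,f),\tag{3.2}
$$

$$
d(x,f_r)\le h(x,r),\qquad \|f_r-r\bar\lambda(x)\|^2\le\frac{2R}\mu h(x,r).\tag{3.3}
$$

*Proof.* We use the classical formula $\|f\|=\inf_{r>0}\frac12(r+\|f\|^2/r)$. Replacing $\|f\|$ in $d$ by $\frac12(r+\|f\|^2/r)$ gives

$$
G(r,f)=\frac\mu{2r}\|f-r\bar\lambda\|^2+\frac{\mu r}2(1-\|\bar\lambda\|^2)+\mu(\bar\lambda-e,f-\bar u).
$$

All three terms are nonnegative, and $G(r,f)\ge d(x,f)$ with equality for $r=\|f\|$. The minimum of $G(r,\cdot)$ over $K_0$ is attained at $f_r$. As a function of $r$, this minimum has derivative $\frac\mu2(1-\|f_r\|^2/r^2)=s(x,r)$ and tends to zero as $r\to\bar r$. So it equals $h(x,r)$. The four inequalities follow, the cases $f=0$ and $r=0$ by continuity. □

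## 4. Second-order necessary and sufficient optimality conditions

We use the second variation $J''(v)=F''v^2+\mu j''(v)$ of [4, (4.5)–(4.7)]. Here $j''=0$ if $j=j_1$ or $\bar u=0$. Otherwise

$$
j_2''(v)=\frac{\|g\|^2-(f/\|f\|,g)^2}{\|f\|},\qquad j_3''(v)=\int_{\{\bar r>0\}}\frac{\|v\|^2-(\bar\lambda,v)^2}{\bar r}\,dx\in[0,\infty],
$$

where $f(t)=\|\bar u(t)\|_{L^1(\Omega)}$ and $g(t)$ is the derivative of this norm in the direction $v(t)$.

Let $\mathbb K^+$ be the closed convex set of all $u\in\mathbb K$ such that $u\bar u\ge0$ a.e. in $\Omega_T$ (for $j_1,j_2$), or $(u(x),\bar u(x))\ge0$ a.e. in $\Omega$ (for $j_3$). Its gauge at $\bar u$ is

$$
p(v)=\inf\{c>0:\bar u+v/c\in\mathbb K^+\}.
$$

Neighborhoods are measured by one of the norms $N(v)=\|v\|_2$ and $N(v)=\|z_v\|_2$. The first gives the local solutions of [4]. By Lemma 2.2, the second gives strong local solutions, for which only the states have to be uniformly close. The growth constant is

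$$
\delta_N=\liminf_{u\in\mathbb K\setminus\{\bar u\},\ N(u-\bar u)\to0}\frac{2\,(J(u)-J(\bar u))}{\|z_{u-\bar u}\|_2^2}\in[-\|H\|_\infty,\infty],
$$

and the extended cones are

$$
C_N^\tau=\{v:\ p(v)<\infty,\ J'(v)\,N(v)\le\tau\|z_v\|_2^2\}.
$$

For the second norm, the defining inequality is the one used in [4, proof of Thm. 5.10] and [7]. We set $\inf\emptyset=\infty$.

**Theorem 4.1.** *Let $\bar u$ be stationary for $(\mathrm P_0^i)$, $i\in\{1,2,3\}$. For either norm $N$,*

$$
\delta_N=\lim_{\tau\searrow0}\ \inf_{v\in C_N^\tau\setminus\{0\}}\frac{J''(v)+2p(v)J'(v)}{\|z_v\|_2^2}.\tag{4.1}
$$

*In particular, the following statements are equivalent.*

1. *There are $c,\varepsilon>0$ with $J(u)\ge J(\bar u)+c\|z_{u-\bar u}\|_2^2$ for all $u\in\mathbb K$ with $N(u-\bar u)\le\varepsilon$.*
2. *There are $\delta,\tau>0$ with $J''(v)+2p(v)J'(v)\ge\delta\|z_v\|_2^2$ for all $v\in C_N^\tau$.*

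The added term is nonnegative and vanishes on critical directions. Also $J'(v)\le C\tau\|v\|_2$ on $C_N^\tau$. So the theorem has the following consequence, whose case $i=3$ answers the question at the end of [4].

**Corollary 4.2.** *Let $\bar u$ be stationary and $\delta,\tau>0$. Assume that $J''(v)\ge\delta\|z_v\|_2^2$ for all $v$ in the $L^2$ tangent cone of $\mathbb K$ at $\bar u$ with $J'(v)\le\tau\|v\|_2$. Then $J(u)\ge J(\bar u)+\frac\delta4\|z_{u-\bar u}\|_2^2$ for all $u\in\mathbb K$ with $\|y_u-\bar y\|_\infty$ small enough.*

To prove the theorem we compare $D$ with its formal expansion

$$
\tilde D(u)=J'(u-\bar u)+\frac\mu2j''(u-\bar u)\ \text{ on }\mathbb K^+,\qquad \tilde D=\infty\ \text{ on }\mathbb K\setminus\mathbb K^+ .
$$

For $j_3$ the two need not be close at a given control. They can nevertheless be exchanged if the control is modified as well.

**Lemma 4.3.** *Let $(D_1,D_2)$ be $(D,\tilde D)$ or $(\tilde D,D)$. Let $u_k\in\mathbb K$ satisfy $0<\rho_k:=\|z_{u_k-\bar u}\|_2\to0$ and $D_1(u_k)=O(\rho_k^2)$. There is $C$ such that, for each $\varepsilon\in(0,\frac12)$, one finds a subsequence and $\tilde u_k\in\mathbb K$ with $\|\tilde u_k-\bar u\|_2\le\|u_k-\bar u\|_2+o(1)$ and*

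$$
\limsup\frac{\|z_{\tilde u_k-u_k}\|_2}{\rho_k}\le C\varepsilon,\qquad \limsup\frac{D_2(\tilde u_k)}{\rho_k^2}\le\limsup\frac{D_1(u_k)}{\rho_k^2}+\varepsilon.\tag{4.2}
$$

*Proof.* If $\bar u=0$, then $D=\tilde D$. Let $\bar u\ne0$.

In Cases I and II write $u=u^++u^-$ with $u^-=u\,1_{\{u\bar u<0\}}$, and take $\tilde u_k=u_k^+\in\mathbb K^+$. Thus $\tilde u_k=u_k$ if $D_1=\tilde D$. Clearly $|u^+-\bar u|\le|u-\bar u|$. From (3.1) and $\bar\lambda\bar u\ge0$ we get $\bar\varphi\bar u\le0$. Hence $\bar\varphi u^-\ge0$ and $D(u^+)\le D(u)$. So it suffices to prove

$$
\|z_{u_k^-}\|_2=o(\rho_k),\qquad D(u_k^+)-\tilde D(u_k^+)=o(\rho_k^2).\tag{4.3}
$$

*Case I: $j=j_1$.* Here $D(u)=J'(u-\bar u)+2\mu\|u^-\|_1$. So $D=\tilde D$ on $\mathbb K^+$, and $\|u_k^-\|_1=O(\rho_k^2)$. As the controls are uniformly bounded, $u_k^-/\rho_k$ is bounded in $L^2$ and tends to zero in $L^1$. It converges weakly to zero, and (4.3) follows.

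*Case II: $j=j_2$.* Put $\gamma=f/\|f\|$, $g(t)=\|u(t)\|_{L^1(\Omega)}-f(t)$ and $g^-(t)=\|u^-(t)\|_{L^1(\Omega)}$. Then

$$
\begin{aligned}
J'(u-\bar u)&=F'(u-\bar u)+\mu(\gamma,g-2g^-),\\
D(u)&=J'(u-\bar u)+2\mu(\gamma,g^-)+\mu\big[\|f+g\|-(\gamma,f+g)\big].
\end{aligned}
$$

The three terms of $D$ are nonnegative, and the last is at least $c\|g-(\gamma,g)\gamma\|^2$. Suppose that $\|z_{u-\bar u}\|_2=O(\rho)$ and that $D(u)$ or $\tilde D(u)$ is $O(\rho^2)$. By (2.1), $F'(u-\bar u)=O(\rho)$. Hence $(\gamma,g^-)=O(\rho^2)$ and $\|g\|=O(\rho)$.

Apply this to $u_k$. From $0\le g_k^-\le f+g_k$ we get $\|g_k^-\|^2\le(f,g_k^-)+\|g_k\|\|g_k^-\|$, so $g_k^-/\rho_k$ is bounded in $E$. Each weak limit point is nonnegative, is orthogonal to $f$, and vanishes where $f=0$. Thus $g_k^-/\rho_k\rightharpoonup0$. Now

$$
\|z_{u_k^-}\|_2\le\sup_{\|w\|_2\le1}\int_0^Tg_k^-(t)\,\|\psi_w(t)\|_{C(\bar\Omega)}\,dt=o(\rho_k)
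$$

by the compactness in Lemma 2.1. The bound $\|g\|=O(\rho_k)$ therefore holds for $u_k^+$ too. Taylor's formula for the norm of $E$ at $f\ne0$ gives $D(u_k^+)-\tilde D(u_k^+)=O(\rho_k^3)$.

*Case III: $j=j_3$.* Let $P=\{\bar r>0\}$. For $x\in P$, write $f\in K_0$ as $f=q\bar\lambda+w$ with $w\perp\bar\lambda$. The affine function $\ell(f)=\mu(\bar\lambda-e,f-\bar u)$ is nonnegative on $K_0$. The integrands of $D$ and of $\tilde D|_{\mathbb K^+}$ agree outside $P$. On $P$ they are

$$
d=\ell(f)+\mu(\|f\|-q),\qquad \tilde d=\ell(f)+\frac{\mu\|w\|^2}{2\bar r},\qquad\text{where }\|w\|^2=(\|f\|-q)(\|f\|+q).\tag{4.4}
$$

Let $d_1,d_2$ be the integrands of $D_1,D_2$. Both are convex in $f$, vanish at $\bar u(x)$, and are at least $\ell(f)+\mu\|w\|^2/(2R)$ on $P$. Write $u_k=q_k\bar\lambda+w_k$ on $P$. Then $w_k=O(\rho_k)$ in $L^2$, and the negative part of $q_k$ is $O(\rho_k^2)$ in $L^1(P)$.

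*Step I. Uniform bounds.* Replace $u_k$ by $\bar u$ where $d_1(x,u_k(x))>\rho_k^{1/2}$. This set has measure $O(\rho_k^{3/2})$, so the linearized state changes by $o(\rho_k)$. We may thus assume that $d_1(x,u_k(x))$, $\ell(u_k)$ and $\|w_k\|$ tend to zero uniformly.

On the compact set $\{\|e\|\ge1\}\supset P$ let $r^*(x)=\max\{r:r\bar\lambda(x)\in K_0\}$. By Lemma 3.1, $r^*$ is continuous and positive, with $r^*=r_0$ on $\Sigma$ and $r^*=\bar r$ on $P\setminus\Sigma$. We have

$$
q_k\le r^*+o(1)\quad\text{uniformly on }P.\tag{4.5}
$$

Otherwise, along a subsequence, $x_k\to x$ and $u_k(x_k)\to q\bar\lambda(x)\in K_0$ with $q>r^*(x)$, which is impossible. By Lemma 2.2, $q_k\overset*\rightharpoonup\bar r$ in $L^\infty(P)$. With (4.5), this shows that $u_k\to\bar u$ in measure on $P\setminus\Sigma$.

Choose $\eta>0$ so that $\Sigma'=\{x\in\Sigma:\eta\le\bar r\le r^*-\eta\}$ satisfies $|\Sigma\setminus\Sigma'|\le\varepsilon^2$. Put

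$$
B_k=\{x\in P\setminus\Sigma':\|u_k-\bar u\|>\varepsilon\bar r\},\qquad u_k'=\varepsilon\bar u+(1-\varepsilon)u_k,\qquad r_k=\varepsilon\bar r+(1-\varepsilon)\max\{q_k,0\}.
$$

Then $\limsup|B_k|\le\varepsilon^2$.

*Step II. Outside $B_k\cup\Sigma'$* we set $\tilde u_k=u_k'$. At such points of $P$, both $q$ and $\|f\|$ lie in $[(1-\varepsilon)\bar r,(1+\varepsilon)\bar r]$ for $f=u_k'$. By (4.4) and convexity,

$$
d_2(\tilde u_k)\le(1-\varepsilon)^{-1}d_1(u_k')\le d_1(u_k).
$$

This also holds outside $P$.

*Step III. On $B_k$* we set $\tilde u_k=r_k\bar\lambda$. This is feasible if $q_k\le r^*$. If $q_k>r^*$, then

$$
q_k-\bar r\ge\max\{r^*-\bar r,\ \varepsilon\bar r-\|w_k\|\}\ge\varepsilon r^*/2-o(1).
$$

So $r_k=q_k-\varepsilon(q_k-\bar r)\le r^*$ for large $k$ by (4.5), and $\tilde u_k$ is again feasible.

We claim that $d_2(\tilde u_k)=\ell(r_k\bar\lambda)\le d_1(u_k)$ for large $k$. On $Z$ this holds because $\ell=0$. On $B_k\setminus Z$ we have $\bar r=r^*$, so (4.5) gives $\bar r-q_k\ge\varepsilon r^*/2$. The function $e-\bar\lambda$ has the sign of $\bar\lambda$, and it is nonzero only where $|\bar\lambda|\ge\min\{-\alpha,\beta\}/R$. Hence

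$$
M_k:=\ell(q_k\bar\lambda)=\mu(\bar r-q_k)(e-\bar\lambda,\bar\lambda)\ge c\varepsilon\|e-\bar\lambda\|_{L^1(0,T)}.
$$

On the other hand, $M_k=\ell(u_k)+\mu(e-\bar\lambda,w_k)\to0$ uniformly. By equicontinuity in time, $\sup_t|e-\bar\lambda|\to0$ uniformly on $B_k\setminus Z$. Therefore $\|e-\bar\lambda\|^2\le o(1)M_k$, and

$$
M_k\le\ell(u_k)+o(1)\big(M_k+\|w_k\|^2\big).
$$

This gives $M_k\le(1+o(1))d_1(u_k)$. Since $\ell(r_k\bar\lambda)\le(1-\varepsilon)M_k$, the claim follows.

*Step IV. On $\Sigma'$* pass to a subsequence with $w_k/\rho_k\rightharpoonup w$ in $L^2$. Then

$$
\frac\mu2\int_{\Sigma'}\frac{\|w\|^2}{\bar r}\,dx\le\liminf\rho_k^{-2}\int_{\Sigma'}d_1(u_k)\,dx.\tag{4.6}
$$

For $d_1=\tilde d$ this is weak lower semicontinuity. For $d_1=d$, (4.4) gives

$$
2\rho_k^{-2}(\|u_k\|-q_k)\ge2(w_k/\rho_k,\,w/\bar r)-\|u_k\|\,\|w/\bar r\|^2,
$$

and we integrate, using $\|u_k\|=q_k+o(1)\overset*\rightharpoonup\bar r$.

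By truncation and projection, choose a bounded $w'\perp\bar\lambda$ within $\varepsilon$ of $w$ in $L^2$ that increases the left side of (4.6) by at most $\varepsilon$. Set

$$
\tilde u_k=r_k\bar\lambda+\rho_k\theta_kw',\qquad \theta_k=1\ \text{ if }d_2=\tilde d,\qquad \theta_k=r_k/\bar r\ \text{ if }d_2=d .
$$

By (4.5), $r_k\le r^*-\varepsilon\eta+o(1)$. So $r_k\bar\lambda$ stays at a fixed distance from the bounds, and $\tilde u_k$ is feasible for large $k$. In both cases $\theta_k\overset*\rightharpoonup1$ and $d_2(\tilde u_k)\le\mu\rho_k^2\theta_k\|w'\|^2/(2\bar r)$.

The control so defined belongs to $\mathbb K^+$. Steps II–IV give the second inequality of (4.2), and $\|\tilde u_k-\bar u\|\le\|u_k-\bar u\|+O(\rho_k)$ at every $x$.

It remains to estimate $(\tilde u_k-u_k')/\rho_k$. Its $j_3$ norm over $B_k$ is at most $C|B_k|^{1/2}+o(1)$. On $\Sigma'$ it converges weakly-$*$ in $\mathcal M$ to $w'-(1-\varepsilon)w$, whose norm is at most $C\varepsilon$. Elsewhere it vanishes. As $\|z_{u_k'-u_k}\|_2=(\varepsilon+o(1))\rho_k$, Lemma 2.1 gives the first inequality of (4.2). □

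*Proof of Theorem 4.1.* By (2.2), $\delta_N$ is the lower limit of

$$
\big[2D(u)+F''(u-\bar u)^2\big]\big/\|z_{u-\bar u}\|_2^2 .
$$

Let $\tilde\delta_N$ be the same lower limit with $\tilde D$ in place of $D$. If one of the two is finite, take a sequence realizing it along which $D_1(u_k)/\rho_k^2$ converges. By Lemma 4.3 the other exceeds it by at most $C\varepsilon$, for every small $\varepsilon$. Hence $\delta_N=\tilde\delta_N$.

Let $\delta$ be smaller than the right side of (4.1), and choose $\tau$ for which the infimum exceeds $\delta$. Let $\bar u+v\in\mathbb K^+$ and $0<N(v)\le\varepsilon$. If $v\in C_N^\tau$, then $p(v)\le1$ gives

$$
J''(v)+2J'(v)\ge\delta\|z_v\|_2^2.\tag{4.7}
$$

Otherwise $J'(v)\ge(\tau/\varepsilon)\|z_v\|_2^2$, and (4.7) holds for small $\varepsilon$ because $J''(v)\ge-\|H\|_\infty\|z_v\|_2^2$. Thus $\tilde\delta_N\ge\delta$.

Conversely, let $\delta<\tilde\delta_N$. For some $\varepsilon>0$, (4.7) holds whenever $\bar u+v\in\mathbb K^+$ and $N(v)\le\varepsilon$. Given $v\in C_N^\tau\setminus\{0\}$, apply it to $v/c$ with $c=p(v)+N(v)/\varepsilon$. This yields

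$$
J''(v)+2p(v)J'(v)\ge(\delta-2\tau/\varepsilon)\|z_v\|_2^2 .
$$

Let $\tau\searrow0$. □

## 5. Second-order conditions for $(\mathrm P_0^3)$ without extended cones

In this section $j=j_3$. We take the critical cone in $L^1(\Omega;E)$:

$$
C_{\bar u}=\{v\in L^1(\Omega;E):\ v\ge0\text{ where }\bar u=\alpha,\ \ v\le0\text{ where }\bar u=\beta,\ \ J'(v)=0\}.
$$

We have

$$
J'(v)=\mu\int_{\{\bar r>0\}}(\bar\lambda-e,v)\,dx+\mu\int_{\{\bar r=0\}}\big[\|v\|-(e,v)\big]dx .
$$

Under the sign conditions, $J'(v)=0$ therefore means that $(\bar\lambda-e)v=0$ a.e. in $\Omega_T$ and that $v=\|v\|e$ where $\bar r=0$.

Further directions come from changes of the amplitude in thin layers around $Z$. Put

$$
\Lambda^\pm=\{(x,r)\in\Omega\times(0,R):\pm(r-\bar r(x))>0\}.
$$

On $X=\bar\Omega\times[0,\infty)$, with points $(x,\sigma)$, define for $\rho,\eta>0$ the measures

$$
\int_X\phi\,dm^\pm_{\rho,\eta}=\frac1\rho\iint_{\Lambda^\pm\cap\{b\le\eta\}}\phi\Big(x,\frac{|s(x,r)|}\rho\Big)\,dr\,dx .
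$$

They record how much amplitude can be added or removed near $x$ at the rescaled price $\sigma$.

**Definition 5.1.** A *layer* is a pair $\omega=(\omega^+,\omega^-)$ of finite nonnegative measures on $X$ such that, for some positive sequences $\rho_k,\eta_k\to0$,

$$
\int_X\phi\,d\omega^\pm\le\liminf_{k\to\infty}\int_X\phi\,dm^\pm_{\rho_k,\eta_k}\qquad\text{for all }0\le\phi\in C_c(X).
$$

Let $\hat\omega^\pm$ be the marginals on $\bar\Omega$. For $v\in C_{\bar u}$ and a layer $\omega$ we set

$$
\begin{gathered}
\xi(v,\omega)=v+\bar\lambda\,(\hat\omega^+-\hat\omega^-)\in\mathcal M,\qquad \kappa(v,\omega)=\mu j_3''(v)+2\int_X\sigma\,d(\omega^++\omega^-),\\
Q(v,\omega)=F''\xi(v,\omega)^2+\kappa(v,\omega),\qquad \delta_\infty=\inf_{\xi(v,\omega)\ne0}\frac{Q(v,\omega)}{\|z_{\xi(v,\omega)}\|_2^2}.
\end{gathered}
$$

By Lemma 3.1, $|s|+b$ is lower semicontinuous and vanishes only over $Z$. Hence

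$$
\inf_{B\times[0,R]}(|s|+b)>0\quad\text{for every compact }B\subset\bar\Omega\setminus Z.\tag{5.1}
$$

So $\hat\omega^\pm$ is carried by $Z$, and the denominator in $\delta_\infty$ is positive by Lemma 2.1.

If $m^\pm_{\rho,\eta}$ converges vaguely to a product $\gamma^\pm\otimes d\sigma$, the least value of $2\int\sigma\,d\omega^\pm$ for a given marginal is $\int(d\hat\omega^\pm/d\gamma^\pm)^2d\gamma^\pm$. This is the form of the surface term in [9, 18]. The definition requires neither convergence nor local boundedness of the family $m^\pm_{\rho,\eta}$.

### 5.1. Necessary conditions

**Theorem 5.2.** *For every stationary control of $(\mathrm P_0^3)$ and either norm $N$, we have $\delta_N\le\delta_\infty$. In particular, at a local solution, $Q(v,\omega)\ge0$ for all $v\in C_{\bar u}$ and all layers $\omega$.*

*Proof.* If $\xi(v,\omega)=0$, then $Q=\kappa\ge0$. Let $\xi=\xi(v,\omega)\ne0$, $\kappa=\kappa(v,\omega)<\infty$ and $\varepsilon>0$. Take $\rho_k,\eta_k$ from Definition 5.1. By Lemma 2.2 it suffices to find, along a subsequence, $u_k\in\mathbb K$ with $j_3(u_k-\bar u)=O(\rho_k)$ and

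$$
\limsup\|z_{u_k-\bar u}/\rho_k-z_\xi\|_2\le3\varepsilon,\qquad \limsup2D(u_k)/\rho_k^2\le\kappa+\varepsilon.\tag{5.2}
$$

*Step I. Approximation of the layer.* Restrict $\omega$ to $\{\sigma\le\sigma_0\}$, with $\sigma_0$ so large that $z_\xi$ changes by at most $\varepsilon$. Take finitely many $0\le\phi_i\in C_c(X)$, with supports of diameter at most $1/l$, such that $\sum\phi_i\le1$ with equality on $\{\sigma\le\sigma_0\}$. With $m_k^\pm=m^\pm_{\rho_k,\eta_k}$ put

$$
\chi_k^\pm=\sum_i\phi_i\min\Big\{1,\frac{\int\phi_i\,d\omega^\pm}{\int\phi_i\,dm_k^\pm}\Big\}\in[0,1],
$$

omitting terms with zero denominator. The $m_k^\pm$-integral of the $i$-th term tends to $\int\phi_i\,d\omega^\pm$. If $l=l(k)\to\infty$ slowly enough, then $\chi_k^\pm m_k^\pm\overset*\rightharpoonup\omega^\pm$, with supports in $\{\sigma\le\sigma_0+1\}$. Let

$$
g_k^\pm(x)=\int_{\{r:\,(x,r)\in\Lambda^\pm,\ b\le\eta_k\}}\chi_k^\pm\big(x,|s(x,r)|/\rho_k\big)\,dr .
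$$

Then $g_k^\pm/\rho_k\overset*\rightharpoonup\hat\omega^\pm$. The function $|s(x,\cdot)|$ is nondecreasing as $r$ moves away from $\bar r(x)$. So $h(x,\bar r\pm g_k^\pm)$ is at most the last integral with the extra factor $|s|$, and

$$
\limsup\rho_k^{-2}\int_\Omega h(x,\bar r\pm g_k^\pm)\,dx\le\int_X\sigma\,d\omega^\pm.\tag{5.3}
$$

*Step II. The part that lies in $Z$.* Let $Z^-=\{x\in Z:\bar r>0\}$. Let $Z^+$ be the set of $x\in Z$ with $\alpha<\bar u(x,t)<\beta$ for a.e. $t$. For each $x\notin Z^\pm$ we have $g_k^\pm(x)=0$ for large $k$:

- for $x\notin Z$ this follows from (5.1);
- for $x\in Z\setminus Z^-$ the fibre of $\Lambda^-$ is empty;
- for $x\in Z\setminus Z^+$ the function $b(x,\cdot)$ has a positive lower bound on $(\bar r(x),R)$.

Hence both functions $\tilde g_k^\pm=g_k^\pm1_{\Omega\setminus Z^\pm}$ vanish outside sets $W_k$ with $|W_k|\to0$.

Along a subsequence, $v_k^0=\bar\lambda(g_k^+1_{Z^+}-g_k^-1_{Z^-})/\rho_k\overset*\rightharpoonup\xi^0$ for some $\xi^0\in\mathcal M$. The description of $C_{\bar u}$ shows that $v+v_k^0\in C_{\bar u}$, and $j_3''(v+v_k^0)=j_3''(v)$. Fix $k_0$ such that $v'=v+v^0_{k_0}$ satisfies $\|z_{v'}-z_{v+\xi^0}\|_2\le\varepsilon$.

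*Step III. Approximation of $v'$.* We truncate as in the proof of [4, Thm. 4.3]. First set $v'(x)$ to zero where $\|v'(x)\|>i$ or $0<\bar r(x)<1/i$. This does not increase $j_3''$, and it leaves a bounded function on $\{\bar r=0\}$. Then, on $\{\bar r\ge1/i\}$, set the values to zero where $|v'|>l$ or $0<\operatorname{dist}(\bar u,\{\alpha,\beta\})<1/l$. On this set $j_3''$ is continuous in $L^2$.

For large $i$ and then large $l$ we obtain a bounded $v''\in C_{\bar u}$ with $\|z_{v''-v'}\|_2\le\varepsilon$ and $\mu j_3''(v'')\le\mu j_3''(v)+\varepsilon$. Also $\bar u+\rho v''\in\mathbb K$ for small $\rho$. The integrand $d(x,\bar u+\rho v'')$ vanishes on $\{\bar r<1/i\}$. On the complement, (4.4) gives $2D(\bar u+\rho v'')/\rho^2\to\mu j_3''(v'')$.

*Step IV. Conclusion.* Put $r_k=\bar r+\tilde g_k^+-\tilde g_k^-\in[0,R]$ and

$$
u_k=r_k\lambda(x,r_k)\ \text{ on }W_k,\qquad u_k=\bar u+\rho_kv''\ \text{ elsewhere}.
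$$

Since $h(x,r_k)\le h(x,\bar r+g_k^+)+h(x,\bar r-g_k^-)$, the second inequality of (5.2) follows from (3.3) and (5.3). By (3.3) again,

$$
\int_{W_k}\|u_k-r_k\bar\lambda\|\,dx\le C|W_k|^{1/2}\rho_k=o(\rho_k).
$$

Hence $(u_k-\bar u)/\rho_k\overset*\rightharpoonup v''+\bar\lambda(\hat\omega^+-\hat\omega^-)-\xi^0$, and Lemma 2.1 gives the first inequality. □

### 5.2. Sufficient conditions

Let $V^\pm(B,\tau)=|\{(x,r)\in\Lambda^\pm:x\in B,\ |s(x,r)|\le\tau\}|$. We consider the following condition.

**(S)** Every $x_0\in\Omega$ is the center of a ball $B$ with $\min\{V^+(B,\tau),V^-(B,\tau)\}=O(\tau)$ as $\tau\searrow0$.

The analogue of the structural assumption of [8, 9, 18] would bound both volumes, whereas (S) bounds only the smaller one. It always holds if $\bar u=0$, and it fails if $|\Sigma|>0$.

**Theorem 5.3.** *Let $\bar u$ be stationary for $(\mathrm P_0^3)$. The following statements are equivalent.*

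1. *There are $c,\varepsilon>0$ such that $J(u)\ge J(\bar u)+c\,j_3(u-\bar u)^2$ for all $u\in\mathbb K$ with $\|u-\bar u\|_2\le\varepsilon$.*
2. *The same holds with $\|y_u-\bar y\|_\infty\le\varepsilon$ in place of $\|u-\bar u\|_2\le\varepsilon$.*
3. *Condition (S) holds, and $Q(v,\omega)>0$ for all $v\in C_{\bar u}$ and all layers $\omega$ with $\xi(v,\omega)\neq0$.*

*Moreover, (S) alone implies $\delta_N=\delta_\infty$ for both norms $N$.*

The proof needs two lemmas.

**Lemma 5.4.** *If (S) holds, there is $C$ with*

$$
j_3(u-\bar u)^2\le C\big(D(u)+\|z_{u-\bar u}\|_2^2\big)\qquad\text{for all }u\in\mathbb K.\tag{5.4}
$$

*If (S) fails, there are $u_k\in\mathbb K\setminus\{\bar u\}$ with $u_k\to\bar u$ in $L^2(\Omega_T)$ and $D(u_k)+\|z_{u_k-\bar u}\|_2^2=o(j_3(u_k-\bar u)^2)$.*

*Proof.* Suppose that (5.4) fails. Then there are $u_k\in\mathbb K$ with $\rho_k=j_3(u_k-\bar u)>0$ and $D(u_k)+\|z_{u_k-\bar u}\|_2^2=o(\rho_k^2)$. The numbers $\rho_k$ are bounded. Put $g_k=(\|u_k\|-\bar r)/\rho_k$. By (3.2),

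$$
(u_k-\bar u)/\rho_k-g_k\bar\lambda\to0\quad\text{in }L^2(\Omega_T).\tag{5.5}
$$

Hence $\int|g_k|\to1$. Along a subsequence, the positive and negative parts of $g_k$ converge weakly-$*$ to measures $\gamma^\pm$ on $\bar\Omega$, of total mass one together.

On the relatively open set $\{\|e\|<1\}\supset\Gamma$ we have $\int s(x,0)|g_k|\le D(u_k)/\rho_k\to0$, so $\gamma^\pm$ vanishes there. By Lemma 2.1, $\bar\lambda(\gamma^+-\gamma^-)=0$. As $\|\bar\lambda\|=1$ on the remaining set, $\gamma^+=\gamma^-\neq0$.

Let $B$ be any open ball centered at a point of $\operatorname{supp}\gamma^+$. Over $B$, the region between the graphs of $\bar r$ and $\|u_k\|$ meets each of $\Lambda^\pm$ in measure at least $(\gamma^+(B)-o(1))\rho_k$. Choose $\varepsilon_k\searrow0$ with $D(u_k)=o(\varepsilon_k\rho_k^2)$. By (3.2), the part of the region where $|s|>\varepsilon_k\rho_k$ has measure $o(\rho_k)$. Thus $V^\pm(B,\varepsilon_k\rho_k)/(\varepsilon_k\rho_k)\to\infty$ for both signs, and (S) fails.

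Now let (S) fail at $x_0$. There are balls $B_k$ shrinking to $x_0$ and $\tau_k\searrow0$ with $V^\pm(B_k,\tau_k)\ge2\rho_k$, where $\rho_k=k\tau_k$. The fibres of these two sets are intervals adjacent to $\bar r(x)$; call their lengths $l_k^\pm(x)$. Split $B_k$ into two parts with equal integrals of $l_k^+$. One of them carries at least half of the integral of $l_k^-$. So there are disjoint sets $B_k^\pm\subset B_k$ with $\int_{B_k^\pm}l_k^\pm=\rho_k$.

Put $r_k=\bar r\pm l_k^\pm$ on $B_k^\pm$ and $r_k=\bar r$ elsewhere, and let $u_k=r_k\lambda(x,r_k)$. Then $u_k\to\bar u$ in $L^2(\Omega_T)$. By (3.3), $D(u_k)\le2\tau_k\rho_k=o(\rho_k^2)$, and (5.5) holds with $g_k=(r_k-\bar r)/\rho_k$. Since $\|\bar\lambda\|=1$ where $g_k<0$, we get $j_3(u_k-\bar u)\ge(1-o(1))\rho_k$. Both parts of $g_k$ converge to the Dirac measure at $x_0$. Hence $g_k\bar\lambda\overset*\rightharpoonup0$ and $\|z_{u_k-\bar u}\|_2=o(\rho_k)$. □

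**Lemma 5.5.** *Let $0<\rho_k\to0$ and $u_k\in\mathbb K$, with $j_3(u_k-\bar u)=O(\rho_k)$ and $D(u_k)=O(\rho_k^2)$. Then there are $v\in C_{\bar u}$ and a layer $\omega$ such that, along a subsequence,*

$$
(u_k-\bar u)/\rho_k\overset*\rightharpoonup\xi(v,\omega),\qquad \kappa(v,\omega)\le\liminf2D(u_k)/\rho_k^2 .
$$

*Proof.* By the subsequence splitting lemma [1, Sect. 5.2], along a subsequence there are sets $W_k$ with $|W_k|\to0$ such that $v_k=1_{\Omega\setminus W_k}(u_k-\bar u)/\rho_k$ is uniformly integrable. By Dunford's theorem [11, Thm. IV.2.1], we may assume that $v_k\rightharpoonup v$ in $L^1(\Omega;E)$.

*Step I. Outside $W_k$.* The sign conditions pass to the limit. The functional $J'$ is convex and continuous, and $J'(v_k)\le D(u_k)/\rho_k\to0$. Hence $v\in C_{\bar u}$.

Let $G_k=\{x\notin W_k:\bar r>0,\ \|u_k\|\le(1+\varepsilon)\bar r\}$. On this set (4.4) gives

$$
\mu\,\frac{\|v_k\|^2-(\bar\lambda,v_k)^2}{\bar r}\le2(1+\varepsilon)\frac{d(x,u_k)}{\rho_k^2}.
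$$

Since $u_k\to\bar u$ in measure, $|\{\bar r>0\}\setminus G_k|\to0$. By uniform integrability, $v_k1_{G_k}\rightharpoonup v1_{\{\bar r>0\}}$. The functional $j_3''$ is convex and, by Fatou's lemma, lower semicontinuous on $L^1(\Omega;E)$. Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain

$$
\mu j_3''(v)\le\liminf2\rho_k^{-2}\int_{\Omega\setminus W_k}d(x,u_k)\,dx.\tag{5.6}
$$

*Step II. On $W_k$.* Let $T_k$ be the region over $W_k$ between the graphs of $\bar r$ and $\|u_k\|$. Then $|T_k|=O(\rho_k)$, and $\iint_{T_k}|s|\le\int_{W_k}d(x,u_k)\,dx$ by (3.2).

Put $\eta_k=|W_k|^{1/2}+1/k$. As $b=\partial_rs$, the set $\{r:b>\eta_k,\ |s|\le\sigma\rho_k\}$ has measure at most $2\sigma\rho_k/\eta_k$ for each $x$. Therefore

$$
\rho_k^{-1}|T_k\cap\{b>\eta_k\}|\le2\sigma|W_k|/\eta_k+C/\sigma\qquad\text{for every }\sigma>0,
$$

so the left side tends to zero.

Let $\omega_k^\pm\le m^\pm_{\rho_k,\eta_k}$ be the image under $(x,r)\mapsto(x,|s|/\rho_k)$ of the measure $\rho_k^{-1}dr\,dx$ on $T_k\cap\Lambda^\pm\cap\{b\le\eta_k\}$. These measures have bounded masses and first moments. A subsequence converges narrowly to a pair $\omega$, which is a layer, and

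$$
\int_X\sigma\,d(\omega^++\omega^-)\le\liminf\rho_k^{-2}\int_{W_k}d(x,u_k)\,dx.\tag{5.7}
$$

Moreover, $1_{W_k}(\|u_k\|-\bar r)/\rho_k\overset*\rightharpoonup\hat\omega^+-\hat\omega^-$. By (3.2),

$$
\int_{W_k}\big\|u_k-\|u_k\|\bar\lambda\big\|\,dx\le C|W_k|^{1/2}\rho_k .
$$

As $\bar\lambda$ is continuous, $1_{W_k}(u_k-\bar u)/\rho_k\overset*\rightharpoonup\bar\lambda(\hat\omega^+-\hat\omega^-)$. The bound on $\kappa$ follows from (5.6) and (5.7). □

*Proof of Theorem 5.3.* Assume (S). If $\delta_N=\infty$, then $\delta_\infty=\infty$ by Theorem 5.2. Otherwise take a sequence $u_k$ realizing $\delta_N$ and put $\rho_k=\|z_{u_k-\bar u}\|_2$. By (2.2), $D(u_k)=O(\rho_k^2)$, and by (5.4), $j_3(u_k-\bar u)=O(\rho_k)$. Lemmas 5.5, 2.1 and 2.2 give a pair $(v,\omega)$ with $\|z_{\xi(v,\omega)}\|_2=1$ and $Q(v,\omega)\le\delta_N$. With Theorem 5.2, this shows that $\delta_N=\delta_\infty$ and that the infimum is attained when it is finite.

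Consequently, (3) implies $J(u)-J(\bar u)\ge c\|z_{u-\bar u}\|_2^2$ when $\|y_u-\bar y\|_\infty$ is small. By (2.2), also $J(u)-J(\bar u)\ge D(u)-C\|z_{u-\bar u}\|_2^2$. These two inequalities and (5.4) give (2). By Lemma 2.2, (2) implies (1).

If (1) holds, then (S) follows from (2.2) and the second part of Lemma 5.4. Since $\|z_v\|_2\le Cj_3(v)$, we also have $\delta_N>0$ for $N=\|\cdot\|_2$. Theorem 5.2 gives $\delta_\infty>0$, and (3) follows. □

### 5.3. Two examples

Let $A=-\Delta$ and $a=0$. Take any $H\in L^\infty(\Omega_T)$ and any smooth $e$ that vanishes on $\Gamma$ and at $t=T$. Define $\bar u$ by the rules of Lemma 3.1, with $\bar r=0$ on $Z$. This control is stationary, with the given $e$ and $H$, for

$$
L(x,t,y)=\mu(\partial_te+\Delta e)\,y+\tfrac12H\,(y-\bar y)^2 .
$$

**Example 5.6 (curvature at a single point).** Let $\|e\|\le1$ and $Z=\{x_0\}$, and let $s(\cdot,0)$ have a positive definite Hessian $G$ at $x_0$. Then $\bar u=0$, $C_{\bar u}=\{0\}$, $\omega^-=0$, and (S) holds. Put $F_0=F''(e(x_0)\delta_{x_0})^2$.

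For $r\le r_0(x)$ we have $s(x,r)=s(x,0)$ and $b=0$. For larger $r$ we have $s(x,r)\ge s(x,0)$, with a positive lower bound for $r\ge r_0(x_0)+\varepsilon$. Since $r_0$ is continuous at $x_0$, it follows for $\sigma>0$ that

$$
m^+_{\rho,\eta}(\bar\Omega\times[0,\sigma])\sim\rho^{-1}r_0(x_0)\,\big|\{x:\tfrac12x^{\top}Gx\le\sigma\rho\}\big| .
$$

Theorem 5.3 now decides quadratic growth in the norm $j_3$.

- For $n=1$, every positive multiple of $\delta_{(x_0,0)}$ is an admissible $\omega^+$. Growth holds if and only if $F_0>0$.
- For $n=2$, the measures converge to $\gamma\,\delta_{x_0}\otimes d\sigma$ with $\gamma=2\pi r_0(x_0)/\sqrt{\det G}$. Growth holds if and only if $F_0+1/\gamma>0$.
- For $n=3$, the only layer is zero, and growth always holds.

The necessary condition of [4] is void here. The hypothesis of Corollary 4.2 requires $F_0>0$ in every dimension, as one sees by testing with $e$ restricted to small balls around $x_0$.

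**Example 5.7 (failure without (S)).** Let $\Omega=(-2,2)$ and $e=\theta(x)\vartheta(t)$ with smooth $\theta,\vartheta\ge0$. Let $\|\vartheta\|=1$, $\vartheta(T)=0$, and $\vartheta=\max\vartheta=\beta=-\alpha$ on $[0,T/2]$. Let $\theta(\pm2)=0$, $\theta>1$ on $(0,1)$, $\theta<1$ outside $[0,1]$, and $\theta'(1)\ne0$. Finally, let $\theta-1$ vanish to infinite order at $0$. Then $Z=\{0,1\}$.

Put $v_\varepsilon=\frac12\vartheta\,(1_{(-\varepsilon,0)}-1_{(0,\varepsilon)})$, so that $\bar u+v_\varepsilon\in\mathbb K$. For small $\varepsilon$ and $|x|<\varepsilon$,

$$
d(x,\bar u+v_\varepsilon)\le\tfrac\mu2\big(\|\bar\lambda-\vartheta\|+|\theta-1|\big)\le C|\theta-1|^{1/2}.
$$

Hence $D(\bar u+v_\varepsilon)=o(\varepsilon^4)$. The map $g\mapsto\psi_g$ is bounded into $L^2(0,T;H^2(\Omega))$, so $z_{v_\varepsilon}/\varepsilon^2$ converges in $L^2(\Omega_T)$ to the solution $z_1$ with source $\frac12\vartheta\delta_0'$. This function is odd in $x$, with one-sided values $\mp\vartheta/4$ at $x=0^\pm$. In contrast, $z_0=z_{\vartheta\delta_0}$ satisfies $0\le z_0\le C\sqrt t$. So $z_0^2$ and $z_1^2$ are linearly independent, and we can fix $H$, independently of $\mu$, with

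$$
\int_{\Omega_T}Hz_0^2>0>\int_{\Omega_T}Hz_1^2 .
$$

By (2.2), $J(\bar u+v_\varepsilon)<J(\bar u)$ for small $\varepsilon$. Thus $\bar u$ is not a local solution for any $\mu$.

Nevertheless, $\delta_\infty>0$ for large $\mu$. Every $v\in C_{\bar u}$ vanishes for $x\notin(0,1)$ and for $t<T/2$. On $(0,1)\times(0,T/2)$ we have $\bar\lambda\ge\beta/R$, so $j_3''(v)\ge c\|v\|_2^2$.

For $r_0(x)<r<R$ we have $b\ge c\mu$. Hence, for small $\eta$, only points with $s=\frac\mu2(1-\theta^2)$ contribute to $m^\pm_{\rho,\eta}$. As $\theta'(1)\ne0$, every layer satisfies $\omega^\pm(\{1\}\times[0,\sigma])\le C\sigma/\mu$. This implies $\int\sigma\,d\omega^\pm\ge c\mu\,\hat\omega^\pm(\{1\})^2$.

So $\xi(v,\omega)=M\vartheta\delta_0+\xi'$ with $M\in\mathbb R$ and $\kappa(v,\omega)\ge c\mu\|\xi'\|_{\mathcal M}^2$. With constants independent of $\mu$,

$$
Q(v,\omega)\ge\frac{M^2}2\int_{\Omega_T}Hz_0^2+(c\mu-C)\|\xi'\|_{\mathcal M}^2 ,
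$$

which proves the claim.

The descent direction in this example is a dipole, which no measure represents. Thus the inequality of Theorem 5.2 can be strict when (S) fails. For such controls, which include the singular ones, the exact criterion is Theorem 4.1; we do not obtain one without extended cones.

## References

[1] F. Albiac and N.J. Kalton, *Topics in Banach Space Theory.* Springer, New York (2006).

[2] N. Borchard and G. Wachsmuth, Second-order conditions for spatio-temporally sparse optimal control via second subderivatives. *J. Nonsmooth Anal. Optim.* **5** (2024) 12604.

[3] E. Casas, Second order analysis for bang-bang control problems of PDEs. *SIAM J. Control Optim.* **50** (2012) 2355–2372.

[4] E. Casas, R. Herzog and G. Wachsmuth, Analysis of spatio-temporally sparse optimal control problems of semilinear parabolic equations. *ESAIM: COCV* **23** (2017) 263–295.

[5] E. Casas and N. Jork, Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization. Preprint arXiv:2603.18745 (2026).

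[6] E. Casas and M. Mateos, Critical cones for sufficient second order conditions in PDE constrained optimization. *SIAM J. Optim.* **30** (2020) 585–603.

[7] E. Casas and F. Tröltzsch, Second-order optimality conditions for weak and strong local solutions of parabolic optimal control problems. *Vietnam J. Math.* **44** (2016) 181–202.

[8] E. Casas, D. Wachsmuth and G. Wachsmuth, Sufficient second-order conditions for bang-bang control problems. *SIAM J. Control Optim.* **55** (2017) 3066–3090.

[9] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28** (2018) 2097–2130.

[10] L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. *Rend. Sem. Mat. Univ. Padova* **34** (1964) 205–223.

[11] J. Diestel and J.J. Uhl, *Vector Measures.* AMS, Providence (1977).

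[12] A. Domínguez Corella, N. Jork and V.M. Veliov, On the solution stability of parabolic optimal control problems. *Comput. Optim. Appl.* **86** (2023) 1035–1079.

[13] F. Fuica and N. Jork, On quantitative sufficient second-order optimality conditions for elliptic optimal control problems. Preprint arXiv:2608.14525 (2026).

[14] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edition. Springer, Berlin (1983).

[15] R. Herzog, G. Stadler and G. Wachsmuth, Directional sparsity in optimal control of partial differential equations. *SIAM J. Control Optim.* **50** (2012) 943–963.

[16] K. Kunisch, K. Pieper and B. Vexler, Measure valued directional sparsity for parabolic optimal control problems. *SIAM J. Control Optim.* **52** (2014) 3078–3108.

[17] O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type.* AMS, Providence (1968).

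[18] D. Wachsmuth and G. Wachsmuth, Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$. *J. Nonsmooth Anal. Optim.* **3** (2022).
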